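\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
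\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{obs}{Observation}[section]

\title{\Large\bf All Eigenvalues from Polylogarithmically Many Quantum\\
Matrix--Vector Queries via Zero-Point Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exponential quantum speedup for the symmetric eigenvalue problem in the
matrix--vector query model. Let $M\in\R^{d\times d}$ be symmetric with $\|M\|\le1$, and suppose
that $v\mapsto Mv$ can be evaluated in superposition. Then $O(\epsilon^{-1}\log d\log\log d)$
queries suffice to output \emph{all} $d$ eigenvalues, in order and with multiplicity, each to
within $\epsilon$. Every quantum algorithm needs $\Omega(\epsilon^{-1}\log(1+\epsilon d))$ queries,
and every classical algorithm needs $\Omega(d)$, even for constant $\epsilon$. We also characterize
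the quantum cost of every continuous spectral sum. As long as it is at most $\sqrt d$, the number of
queries needed to estimate $\tr f(M)$ to within $\epsilon$ is, up to constants, the degree needed
to approximate $e^{\ii tf}$ with error of order $1/d$ for all $|t|\le1/\epsilon$. This gives tight
bounds for the determinant, the rank and the inertia. The rank of an orthogonal projector takes
$O(1)$ quantum queries and $\Omega(d)$ classical ones.

The proofs rest on two exact identities. First, for every polynomial $E$ with $|E|\ge1$ on the real
line, a circuit with $O(\deg E)$ queries returns a Gaussian state to itself with amplitude
$1/\det E(M)$. Second, if a double eigenvalue $\lambda$ is deleted from a fixed spectrum and the
eigenvectors are drawn at random, then the acceptance probability of any $\T$-query algorithm is a
polynomial of degree at most $4\T$ in $\lambda$.
\end{abstract}

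\section{Introduction}

Large eigenvalue problems are usually solved through matrix--vector products. For Hessians,
covariance operators and preconditioned systems, these are often the only affordable way to access
the matrix. At the top of the spectrum their cost is well understood. Simchowitz, El Alaoui and
Recht~\cite{SER} proved that, in high enough dimension, a randomized algorithm needs
$\Omega(r\log d/\sqrt{\gap})$ products to find the top $r$-dimensional eigenspace of a $d\times d$
matrix, which matches block Krylov iteration~\cite{MM}. The factor $r$ is natural when $r$ vectors
must be produced. But a classical algorithm pays it even for a single number: finding the $r$-th
eigenvalue to constant accuracy takes $\Omega(r)$ products for $r\le d/2$. To obtain the whole
spectrum, one might as well read the whole matrix.

This paper shows that the factor $r$ disappears when the products can be taken in superposition.

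\begin{mainthm}[Main Theorem]\label{main}
Let $d\ge16$ and $\epsilon\in(0,1/6]$. Given matrix--vector access to a symmetric
$M\in\R^{d\times d}$ with $\|M\|\le1$, consider the task of returning, with probability at least
$2/3$, numbers $\widehat\lambda_1,\dots,\widehat\lambda_d$ such that
$\max_i|\widehat\lambda_i-\lambda_i(M)|\le\epsilon$. A quantum algorithm solves this task with
$O(\epsilon^{-1}\log d\log\log d)$ queries. Every quantum algorithm needs
$\Omega(\epsilon^{-1}\log(1+\epsilon d))$ queries, and every classical algorithm needs $\Omega(d)$.
\end{mainthm}

No eigengap is assumed, and no initial state correlated with an eigenvector is supplied. For
$\epsilon\ge d^{-0.9}$ the two quantum bounds differ by a factor $O(\log\log d)$, which we do not
remove. The algorithm is also efficient between queries. For an explicit matrix with $\mathrm{nnz}$
nonzero entries, a variant uses $(\mathrm{nnz}+d)\,\epsilon^{-1}\polylog d$ gates and no quantum
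random access memory. The exponential separation is one of queries, not of running time, and we
claim no speedup for eigenvectors.

Behind Theorem~\ref{main} is a general law (Theorem~\ref{thm:sums}). For every continuous $f$ and
every compact set containing the spectrum, the quantum cost of $\tr f(M)$ is governed from above
and below by polynomial approximation of $e^{\ii tf}$. The dimension enters only through the
approximation error.

\paragraph{New Techniques}
A classical trace estimator evaluates $x^\top f(M)x$ at a Gaussian vector $x$. Each eigenvalue adds
its own noise, so the error is of order $\sqrt d$. We instead keep $x$ in a Gaussian
\emph{superposition}, the ground state of $d$ harmonic oscillators. This state is a product state
in every orthonormal basis, including the unknown eigenbasis of $M$. Suppose that we rotate the
phase space of the $i$-th oscillator by an angle $\phi(\lambda_i)$. The state does not change,
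except that the zero-point energy contributes the phase $e^{-\ii\phi(\lambda_i)/2}$. These $d$
phases multiply without noise, and interference reveals $\tr\phi(M)$.

We show that such a phase costs only as many queries as the approximate degree of $e^{\ii\phi}$,
however large $\phi$ is. We then take $\phi$ to be a smooth staircase with $O(1/\epsilon)$ steps,
whose heights are held in superposition. The steps occupy different parts of the spectrum, so their
costs do not add, and one run counts the eigenvalues above every step.

The lower bounds come from a polynomial method in which the variable is a \emph{deleted}
eigenvalue. After symmetrization, the characteristic function of what $k$ queries reveal is a
product of factors $\det(\cdot)^{-1/2}$, one $k\times k$ determinant per eigenvalue. Removing two
equal eigenvalues multiplies it by one such determinant, which is a polynomial. This replaces the
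round-by-round information recursion of~\cite{SER}, which conditions on a classical transcript.

\paragraph{Related Work}
Classical matrix--vector lower bounds following~\cite{SER} include those for regression and extreme
eigenvalues~\cite{BHSW}, for rank testing~\cite{SWYZ}, and for linear systems~\cite{DEM,CEMMU}.
The last two papers also express the complexity through polynomial approximation. Classical
algorithms with few queries approximate the spectrum only in weaker senses. In high dimension,
$O(1/\epsilon)$ products give \emph{average} error $\epsilon\|M\|$~\cite{BKM}, and
$O(1/\epsilon^2)$ products give maximum error $\epsilon\|M\|_{\mathrm F}$~\cite{SW}.

The closest work is that of Childs, Hung and Li~\cite{CHL} and Childs~\cite{Childs} on quantum
matrix--vector queries. The former shows that over finite fields the trace, determinant and rank
need $\Omega(d)$ queries. It also finds exponential speedups that come from simulating queries to
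$M^\top$, which gives nothing for symmetric matrices. The latter proves lower bounds over the reals
for the trace, the determinant and inversion, using witnesses whose Fourier transforms vanish on
low-rank matrices, and asks about other tasks. We find that once accuracy and conditioning are
treated as parameters, real spectral problems behave very differently from their finite-field
counterparts. Other access models have been studied as well. Entry queries give a polynomial
speedup for top eigenvectors~\cite{CGW}. Block-encoding algorithms estimate the normalized sum
$d^{-1}\tr f(M)$~\cite{LS}, and take on the order of $d$ calls to reach constant error in
$\tr f(M)$.

We use several known tools. The action of quadratic phases and Fourier transforms on Gaussians is
the metaplectic representation~\cite{Folland}. Completing a polynomial to a $2\times2$ matrix and
then factoring it is the pattern of quantum signal processing~\cite{LC,GSLW}, which has an
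$SU(1,1)$ version~\cite{RBMC}. Reading many numbers from one linear phase is the idea of Jordan's
gradient algorithm~\cite{Jordan}. The first step of our lower bound is that of the usual polynomial
method~\cite{BBCMW}.

\section{Statement of Main Results}

For a compact set $\calS\subset[-1,1]$, let $\Sym(\calS)$ be the set of real symmetric $d\times d$
matrices with spectrum in $\calS$. Eigenvalues are ordered as
$\lambda_1(M)\ge\dots\ge\lambda_d(M)$, and $\|M\|$ is the operator norm. The letters $c,C$ denote
positive universal constants, which may change from line to line.

\begin{defn}[Query Model]\label{def:query}
A \emph{quantum algorithm} $\Alg$ acts on finitely many qubits and chooses a word length $b$.
Vectors are stored in fixed point, with $b$ bits on each side of the binary point. A \emph{query}
is the unitary
\[
\ket{v}\ket{y}\longmapsto\ket{v}\ket{y\oplus[Mv]},
\]
where $[Mv]$ is $Mv$ rounded to this format. The algorithm alternates $\T$ queries with unitaries
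that do not depend on $M$, and then measures. A \emph{classical algorithm} is as in~\cite{SER}: it
is randomized and adaptive, and receives exact real products $Mv$. Unless stated otherwise, an
algorithm must succeed with probability at least $2/3$ on every admissible input.
\end{defn}

Our quantum lower bounds hold for every $b$, and indeed for any Borel encoding of $Mv$.

\begin{exmp}[Chirps]\label{ex:chirp}
Let $p$ be a real polynomial of degree $k$, and let a register hold vectors $x$ from a finite set.
An algorithm can compute $Mx,\dots,M^kx$, multiply the amplitude by
$\exp(\frac{\ii}{2}x^\top p(M)x)$, and uncompute. This takes $2k$ queries. The phase error tends to
zero as $b\to\infty$, uniformly over $\|M\|\le1$. Our algorithms use the oracle in this way.
\end{exmp}

We now state the quantum part of Theorem~\ref{main} in a sharper form.

\begin{thm}[All Eigenvalues]\label{thm:eig}
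Let $d\ge16$ and $\epsilon\in(0,1/6]$.
\begin{enumerate}
\item[(a)] There is a quantum algorithm with $O(\epsilon^{-1}\log d\log\log d)$ queries that, for
every $M\in\Sym([-1,1])$, returns with probability at least $1-1/d$ numbers satisfying
\[
|\arccos\widehat\lambda_i-\arccos\lambda_i(M)|\le\epsilon\qquad\text{for all }i\in[d].
\]
\item[(b)] Any quantum algorithm that achieves
$\max_i|\widehat\lambda_i-\lambda_i(M)|\le\epsilon$ on $\Sym([-1,1])$ makes at least
$c\,\epsilon^{-1}\log(1+\epsilon d)$ queries.
\end{enumerate}
\end{thm}

Part (a) implies
$|\widehat\lambda_i-\lambda_i|\le\min\{\epsilon,\ \epsilon\sqrt{1-\lambda_i^2}+\epsilon^2/2\}$, so
the algorithm has the accelerated rate at the edge. With $\epsilon=\sqrt{\gap}/25$, it finds every
eigenvalue in $[1-2\gap,1]$ to within $\gap/10$ using $O(\log d\log\log d/\sqrt{\gap})$ queries,
however many such eigenvalues there are.

\begin{defn}[Phase Degree]
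For $g:\calS\to\C$, let $\deg_\delta(g)$ be the least degree of a complex polynomial $E$ with
$\sup_\calS|E-g|\le\delta$. For continuous $f:\calS\to\R$, let
\[
\D_f(\tau,\delta):=\max_{|t|\le\tau}\ \deg_\delta\big(e^{\ii tf}\big).
\]
\end{defn}

\begin{thm}[All Spectral Sums]\label{thm:sums}
Let $\calS\subset[-1,1]$ be compact, let $f:\calS\to\R$ be continuous, and let $\epsilon>0$. Let
$\Q$ be the least number of quantum queries needed to estimate $\tr f(M)$ to within $\epsilon$ on
$\Sym(\calS)$. Then
\[
\frac14\,\D_f\Big(\frac1\epsilon,\ \frac Cd+\frac{C\Q^2}{d^2}\Big)\ \le\ \Q\ \le\
C+C\,\D_f\Big(\frac1\epsilon,\ \frac cd\Big).
\]
\end{thm}

The constants do not depend on $f$, $\calS$, $\epsilon$ or $d$. When $\Q\le\sqrt d$, the
approximation error is of order $1/d$ on both sides. For standard problems the bounds match in a
wider range.

\begin{cor}\label{cor:table}
Let $d\ge C$, $\kappa\ge4$ and $\epsilon\le1/3$. The following quantum query complexities hold
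whenever the expression inside $\Theta$ is at most $d^{0.9}$.
\begin{center}
\begin{tabular}{lll}
\hline
Task & Spectrum contained in & Queries\\
\hline
$\log\det M$ to within $\epsilon$ & $[1/\kappa,1]$ & $\Theta\big(\sqrt\kappa\,(1/\epsilon+\log d)\big)$\\
rank, exactly & $\{0\}\cup[1/\kappa,1]$ & $\Theta(\sqrt\kappa\log d)$\\
number of positive eigenvalues, exactly & $\{1/\kappa\le|\lambda|\le1\}$ & $\Theta(\kappa\log d)$\\
all multiplicities, exactly & any $k\ge2$ known points & $\Theta(k)$\\
\hline
\end{tabular}
\end{center}
\end{cor}

The classical comparison follows from a conditioning argument of the kind used in~\cite{SER,BHSW}.

\begin{prop}\label{prop:classical}
A classical algorithm needs $\Omega(d)$ queries to decide whether an orthogonal projector
$P\in\R^{d\times d}$ has rank $\lfloor d/2\rfloor$ or $\lfloor d/2\rfloor+1$.
\end{prop}

Theorem~\ref{thm:eig} and Proposition~\ref{prop:classical} give Theorem~\ref{main}. Taking $M$ to be
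an affine function of $P$, such as $(I+P)/2$, shows that every task in Corollary~\ref{cor:table}
needs $\Omega(d)$ classical queries. Since $d$ queries read all of $M$, the last row with $k=2$ is
the largest separation that the model allows. Appendix~\ref{app:further} proves the corollary and
the proposition. Appendix~\ref{app:gates} bounds the number of gates.

\section{Proof Roadmap}

\subsection{Notation and Standard Facts}

Bold letters denote random matrices and vectors, and $\ii^2=-1$. We use the following facts.
\begin{itemize}
\item[(F1)] If $q$ is a complex polynomial of degree at most $n$ and $\kappa\ge2$, then
$|q(0)|\le e^{3n/\sqrt\kappa}\max_{[1/\kappa,1]}|q|$. This is the Chebyshev growth bound~\cite{BE}.
\item[(F2)] Let $g$ be even, $2\pi$-periodic, and analytic with $|g|\le B$ on $|\im\theta|<w$. Then
$g(\arccos\lambda)$ is within $4Be^{-wn}/w$ of its degree-$n$ Chebyshev interpolant on
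$[-1,1]$~\cite[Theorem 8.2]{Tref}.
\item[(F3)] Let $g:\calS\to\C$ be continuous, at uniform distance $\delta>0$ from the polynomials of
degree at most $n$. Then there are $m\le2n+3$ distinct points $x_j\in\calS$ and numbers $c_j\in\C$
such that $\sum_j|c_j|=1$, $\sum_jc_jg(x_j)=\delta$, and $\sum_jc_jq(x_j)=0$ whenever
$\deg q\le n$~\cite{RS}.
\item[(F4)] For $B,\epsilon>0$ there is an arithmetic progression $\calT\subset[0,2\pi/\epsilon]$ of
length $O(1+B/\epsilon)$ with the following property. If $|s|\le B$, then measuring
$|\calT|^{-1/2}\sum_{t\in\calT}e^{\ii ts}\ket t$ in the Fourier basis gives $s$ to within $\epsilon$
with probability at least $8/\pi^2>4/5$. This is phase estimation~\cite{BHMT}.
\end{itemize}

\subsection{Reduction from Eigenvalues to Trace Phases}\label{sec:reduction}

All of our query upper bounds come from the next theorem, proved in Section~\ref{sec:phase}.

\begin{thm}[Trace Phases]\label{thm:phase}
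Let $\phi:\calS\to\R$, $\delta>0$ and $1\le n\le d$ satisfy $\deg_\delta(e^{\ii\phi})\le n$. There is
a unitary circuit with at most $108n$ queries that, for every $M\in\Sym(\calS)$, maps $\ket0$ to
within distance $C\sqrt{d\delta}$ of $e^{\ii\tr\phi(M)}\ket0$.
\end{thm}

A global phase cannot be observed, but a relative phase can.

\begin{obs}\label{obs:control}
If finitely many functions $\phi_t$ satisfy the hypothesis with the same $n$ and $\delta$, then
$108n$ queries prepare any unit vector $\sum_t\alpha_te^{\ii\tr\phi_t(M)}\ket t\ket0$ with known
$\alpha_t$ to within distance $C\sqrt{d\delta}$.
\end{obs}

Indeed, pad the circuits to the same length with queries at $v=0$, and control the unitaries between
queries on $t$. The errors for different $t$ are orthogonal.

We next express the eigenvalues through spectral sums. Let $\theta_i=\arccos\lambda_i(M)$,
$m=\lceil\pi/\epsilon\rceil$ and $h=\pi/m\le\epsilon$. For $j\in[m]$, let $I_j$ be the
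$2\pi$-periodic indicator of $|\theta|\le(j-\frac12)h$. Let $K$ be the probability density on $\R$
proportional to $e^{-\cosh u}$, and let $K_w(u)=K(u/w)/w$. The tails of $K$ are doubly exponential,
so for
\[
w:=\frac{h}{2\log\log d+C}
\]
the mass of $K_w$ outside $[-h/2,h/2]$ is at most $1/(4d)$. The convolution $I_j*K_w$ is even and
periodic, so we may define $f_j:[-1,1]\to[0,1]$ by $f_j(\cos\theta)=(I_j*K_w)(\theta)$.

\begin{lem}\label{lem:counts}
Given $s_j:=\tr f_j(M)$ to within $1/5$ for every $j\in[m]$, one can compute every $\theta_i$ to
within $h$.
\end{lem}

\begin{proof}
For $\theta\in[0,\pi]$, the value $f_j(\cos\theta)$ is at least $1-1/(4d)$ if $\theta\le(j-1)h$, and
at most $1/(4d)$ if $\theta\ge jh$. Since $\frac14+\frac15<\frac12$, the integer $N_j$ nearest to
the estimate of $s_j$ satisfies
\[
\#\{i:\theta_i\le(j-1)h\}\ \le\ N_j\ \le\ \#\{i:\theta_i<jh\}.
\]
The same inequalities hold for $N_0:=0$ and $N_{m+1}:=d$. Given $i$, let $j$ be least with
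$N_j\ge i$. Then $\theta_i<jh$, and $N_{j-1}<i$ gives $\theta_i>(j-2)h$. Return $(j-1)h$.
\end{proof}

Estimating the $m$ sums one at a time would cost a factor $m$. The next lemma avoids this.

\begin{lem}\label{lem:stair}
If $|t_j|\le L$ for all $j$ and $\delta\le1/2$, then on $[-1,1]$,
\[
\deg_\delta\Big(\exp\Big(\ii\sum_{j=1}^mt_jf_j\Big)\Big)\le\frac Cw\Big(L+\log\frac1{w\delta}\Big).
\]
\end{lem}

\begin{proof}
Let $\Psi=\sum_jt_jI_j$ and $\Phi=\Psi*K_w$. The step function $\Psi$ jumps only at points
$a\in h(\Z+\frac12)$, and each such point is a jump of exactly one $I_j$. Hence
$\Phi'(\theta)=\sum_a\beta_aK_w(\theta-a)$ with $|\beta_a|\le L$. For $|y|\le1$ we have
$|K(x+\ii y)|\le Ce^{-\cosh(x)/2}$, because $\cos y\ge1/2$. The points $a$ are $h\ge w$ apart, so the
series converges on $|\im\theta|\le w$, and there $|\Phi'|\le CL/w$. Since $\Phi$ is real on $\R$,
we get $|\im\Phi|\le CL$ on this strip. Apply (F2) to $e^{\ii\Phi}$ with $B=e^{CL}$.
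\end{proof}

\subsection{Lower Bounding the Estimation Problem}

Fix a $\T$-query quantum algorithm and a complex-valued function of its output. For a multiset
$\Lambda$ of $d$ reals, let $p(\Lambda)$ be the expectation of this function on the input
$\mathbf M=\mathbf O\operatorname{diag}(\Lambda)\mathbf O^\top$, where $\mathbf O$ is Haar
distributed on the orthogonal group.

\begin{thm}[Deletion Law]\label{thm:deletion}
For every multiset $\Lambda$ of $d+2$ reals, there is a polynomial $q$ of degree at most $4\T$ such
that $p(\Lambda\setminus\{x,x\})=q(x)$ for every $x$ that occurs at least twice in $\Lambda$.
\end{thm}

Deleting $\{x,x\}$ lowers $\tr f$ by $2f(x)$. If $\Alg$ returned $\widehat s=\tr f(M)$ exactly, the
deletion law for $e^{-\ii t\widehat s/2}$ would show that $e^{\ii tf}$ agrees with a polynomial at
the repeated points of $\Lambda$. Averaging over the multiplicities turns an algorithm with constant
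error probability into an approximation with much smaller error.

\begin{prop}\label{prop:lower}
If a $\T$-query quantum algorithm estimates $\tr f(M)$ to within $\epsilon$ on $\Sym(\calS)$, then
$\D_f(1/\epsilon,\ C/d+C\T^2/d^2)\le4\T$.
\end{prop}

Both results are proved in Section~\ref{sec:deletion}. Section~\ref{sec:conclude} assembles the
main theorems.

\section{Proof of Theorem~\ref{thm:phase} (Trace Phases)}\label{sec:phase}

We work in $L^2(\R^d)$ and pass to qubits at the end. Define the ground state, the chirp of a real
polynomial $p$, and the Fourier transform by
\begin{gather*}
\psi_0(x)=\pi^{-d/4}e^{-\|x\|^2/2},\qquad
(\calC_p\psi)(x)=e^{\frac\ii2x^\top p(M)x}\psi(x),\\
(\calF\psi)(\xi)=(2\pi)^{-d/2}\int e^{-\ii\xi^\top x}\psi(x)\,\mathrm dx .
\end{gather*}
A \emph{word} $U$ is a finite product of the letters $\calC_p$ and $\calF$. Its \emph{weight} is the
sum of the degrees of its nonzero chirp polynomials. Its \emph{symbol}
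$\Gamma\in SL_2(\R[\lambda])$ is the same product with $\calC_p$ and $\calF$ replaced by
\[
\Sigma_p=\begin{pmatrix}1&p\\0&1\end{pmatrix}\qquad\text{and}\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
We associate with $\Gamma$ the complex polynomial
$E_\Gamma:=\frac12(\Gamma_{11}+\Gamma_{22})+\frac\ii2(\Gamma_{21}-\Gamma_{12})$.

\subsection{The Return Amplitude is a Determinant}

\begin{lem}\label{lem:amplitude}
If $U$ has symbol $\Gamma$ and contains $k$ Fourier transforms, then for every symmetric $M$,
\[
\langle\psi_0,U\psi_0\rangle^2=\frac{\ii^{kd}}{\det E_\Gamma(M)} .
\]
\end{lem}

\begin{proof}
Both $\psi_0$ and $\calF$ are invariant under orthogonal changes of coordinates, so we may take $M$
diagonal. Both sides then factor over the coordinates, and it suffices to treat $d=1$ and
$M=\lambda$. We claim that
\begin{equation}\label{eq:gaussian}
U\psi_0(x)=\pi^{-1/4}A\,e^{\frac\ii2(u/v)x^2},\qquad\text{where}\quad
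\binom uv=\Gamma(\lambda)\binom\ii1,\quad A^2=\frac{\ii^k}{v}.
\end{equation}
Here $\im(u\bar v)=\det\Gamma(\lambda)=1$, so $u,v\ne0$ and $\im(u/v)=|v|^{-2}>0$.

The claim holds for the empty word. A chirp sends $(u,v)$ to $(u+p(\lambda)v,v)$ and leaves $A$
unchanged. For $\im z>0$, the Fourier transform of $e^{\ii zx^2/2}$ is
$(-\ii z)^{-1/2}e^{-\ii\xi^2/(2z)}$. So $\calF$ sends $(u,v)$ to $(-v,u)$ and multiplies $A^2$ by
$\ii v/u$. This proves~\eqref{eq:gaussian} by induction. A last Gaussian integral gives
\[
\langle\psi_0,U\psi_0\rangle^2=\frac{2A^2}{1-\ii u/v}=\frac{2\ii^k}{v-\ii u}
=\frac{\ii^k}{E_\Gamma(\lambda)} .\qedhere
\]
\end{proof}

An amplitude has modulus at most one, so $|E_\Gamma|\ge1$ on $\R$. This is the only constraint.

\begin{lem}\label{lem:euclid}
Let $E\in\C[\lambda]$ have degree at most $n$ and satisfy $|E|\ge1$ on $\R$. Then $E=E_\Gamma$ for
the symbol $\Gamma$ of some word of weight at most $3n$.
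\end{lem}

\begin{proof}
Write $E=P+\ii Q$ with $P,Q\in\R[\lambda]$. The polynomial $P^2+Q^2-1$ is nonnegative on $\R$, so it
equals $A^2+B^2$ for real polynomials $A,B$ of degree at most $n$. The matrix
\[
\Gamma=\begin{pmatrix}P+A&B-Q\\B+Q&P-A\end{pmatrix}
\]
has determinant one, and $E_\Gamma=E$.

Run Euclid's algorithm on the first column of $\Gamma$. A step with quotient $q$ is a left
multiplication by $J\Sigma_{-q}$, and the degrees of the quotients sum to at most $n$. The product
$W$ of these steps therefore has entries of degree at most $n$. The matrix $W\Gamma$ is upper
triangular with determinant one, so $W\Gamma=\operatorname{diag}(\gamma,\gamma^{-1})\Sigma_p$ for a
constant $\gamma\neq0$ and a polynomial $p$ of degree at most $2n$. Finally, $J^{-1}=J^3$, and every
matrix in $SL_2(\R)$ is a product of copies of $J$ and constant shears. Thus
$\Gamma=W^{-1}\operatorname{diag}(\gamma,\gamma^{-1})\Sigma_p$ is the symbol of a word of weight at
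most $3n$.
\end{proof}

\subsection{Completing an Approximation}

An approximation of $e^{\ii\phi}$ on $\calS$ may be small, or even vanish, elsewhere on $\R$. This
can be repaired at a constant factor in degree and error, whatever the shape of $\calS$.

\begin{lem}\label{lem:complete}
Let $n\ge1$ and $0<\delta\le1/(9\sqrt n)$. Suppose that $\deg E_0\le n$ and
$|E_0-e^{\ii\phi}|\le\delta$ on $\calS$. Then there is a polynomial $E$ of degree at most $9n$ with
$|E|\ge1$ on $\R$ and $|E-e^{\ii\phi}|\le C\delta$ on $\calS$.
\end{lem}

\begin{proof}
We first move the curve $E_0(\R)$ away from the origin. Divide the square
$[-\delta,\delta]^2\subset\C$ into $(4n)^2$ equal cells. Each of $\re E_0$ and $\im E_0$ is either
constant on $\R$ or takes each of the $4n+1$ grid values at most $n$ times. The crossings cut $\R$
into at most $2n(4n+1)+1<16n^2$ intervals, and on each interval $E_0$ meets at most one open cell.
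So some open cell is missed. Let $\eta$ be its center and put $E_1=E_0-\eta$. Then
\[
|E_1|\ge\frac{\delta}{4n}\ \text{ on }\R,\qquad|E_1-e^{\ii\phi}|\le3\delta\ \text{ on }\calS .
\]

On $\R$, the function $\rho=|E_1|^2-1$ is a real polynomial of degree at most $2n$, and
$|\rho|\le7\delta$ on $\calS$. Set
\[
H=1+3\delta+\rho^4/\delta^3,\qquad E=HE_1 .
\]
Then $\deg E\le9n$. On $\calS$ we have $1\le H\le1+C\delta$, which gives the error bound. By the
inequality of arithmetic and geometric means, $H\ge1+4|\rho|$ on $\R$. Where $\rho\ge-1/2$, this
gives $|E|^2\ge(1+4|\rho|)(1+\rho)\ge1$. Where $\rho<-1/2$, we have
$|E|\ge\frac1{16\delta^3}\cdot\frac\delta{4n}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We may assume $\delta\le1/(9d)$, since otherwise the claim is trivial for large $C$. Conjugate the
approximation of $e^{\ii\phi}$ and apply Lemmas~\ref{lem:complete} and~\ref{lem:euclid}. We obtain a
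word $U$ of weight at most $27n$ with $|E_\Gamma|\ge1$ and $|E_\Gamma^{-1}-e^{\ii\phi}|\le C\delta$
on $\calS$.

Run $U$ on two copies of $\psi_0$, and multiply by the known constant $\ii^{-kd}$. By
Lemma~\ref{lem:amplitude}, the return amplitude is $\prod_iE_\Gamma(\lambda_i)^{-1}$. Every factor
has modulus at most one, so this product is within $Cd\delta$ of $e^{\ii\tr\phi(M)}$.

By Lemma~\ref{lem:grid} and Example~\ref{ex:chirp}, a circuit on finitely many qubits reproduces
this amplitude to any desired accuracy, uniformly over $\|M\|\le1$. It makes at most
$2\cdot2\cdot27n$ queries. Conjugating by a preparation of the discretized state
$\psi_0\otimes\psi_0$ lets it start from $\ket0$. Finally, if $\psi$ is a unit vector, $|\omega|=1$
and $|\langle0|\psi\rangle-\omega|\le\zeta$, then $\|\psi-\omega\ket0\|^2\le2\zeta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:deletion} (Deletion Law)}\label{sec:deletion}

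Each matrix entry of a query is a bounded Borel function of $Mv$ for one fixed vector $v$. So each
final amplitude is a finite sum of products of $\T$ such functions, and each output probability is a
finite sum of products of $2\T$ of them. By linearity, it suffices to prove the theorem for
\[
p(\Lambda)=\Exp\,g(\mathbf MV),
\]
where $g$ is bounded and Borel, and $V\in\R^{d\times k}$ is a fixed matrix with
$k\le\min\{2\T,d\}$ orthonormal columns.

The law of $\mathbf MV$ is invariant under left multiplication by orthogonal matrices that fix the
columns of $V$. We may therefore average $g$ over this group. The orbit of a matrix
$W\in\R^{d\times k}$ under the group is determined by $V^\top W$ and $W^\top W$. Hence
\[
p(\Lambda)=\Exp\,\widetilde g(V^\top\mathbf MV,\ V^\top\mathbf M^2V)
\]
for a bounded Borel function $\widetilde g$ that does not depend on $\Lambda$. The frame
$\mathbf O^\top V$ has the law of $\mathbf G(\mathbf G^\top\mathbf G)^{-1/2}$, where
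$\mathbf G\in\R^{d\times k}$ has independent standard Gaussian entries. Thus $p(\Lambda)$ is the
integral of one fixed bounded function against the law $\mu_\Lambda$ of
\[
\big(\mathbf G^\top\mathbf G,\ \ \mathbf G^\top\operatorname{diag}(\Lambda)\mathbf G,\ \
\mathbf G^\top\operatorname{diag}(\Lambda)^2\mathbf G\big).
\]

We compute the characteristic function of $\mu_\Lambda$ at real symmetric $k\times k$ matrices
$(A_0,A_1,A_2)$. Let $A(\lambda)=A_0+\lambda A_1+\lambda^2A_2$ and
$\chi(\lambda)=\Exp\,e^{\ii\mathbf g^\top A(\lambda)\mathbf g}$, where
$\mathbf g\sim\mathcal N(0,I_k)$. The rows of $\mathbf G$ are independent, so
\[
\widehat\mu_\Lambda(A_0,A_1,A_2)=\prod_{\lambda\in\Lambda}\chi(\lambda),
\qquad\text{and}\qquad\chi(\lambda)^{-2}=\det\big(I_k-2\ii A(\lambda)\big).
\]
Now let $\Lambda$ have $d+2$ elements, and let $X$ be its set of repeated values. For $x\in X$,
\begin{equation}\label{eq:deletion}
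\widehat\mu_{\Lambda\setminus\{x,x\}}(A_0,A_1,A_2)
=\det\big(I_k-2\ii A(x)\big)\prod_{\lambda\in\Lambda}\chi(\lambda).
\end{equation}
The right side is a polynomial of degree at most $2k$ in $x$.

Let $(c_x)_{x\in X}$ be any coefficients that annihilate all polynomials of degree at most $2k$.
By~\eqref{eq:deletion}, the finite measure $\sum_xc_x\mu_{\Lambda\setminus\{x,x\}}$ has zero Fourier
transform, so it is zero. Hence $\sum_xc_x\,p(\Lambda\setminus\{x,x\})=0$. By linear algebra,
$x\mapsto p(\Lambda\setminus\{x,x\})$ agrees on $X$ with a polynomial of degree at most
$2k\le4\T$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix $|t|\le1/\epsilon$, and let $\delta$ be the uniform distance from $e^{\ii tf}$ to the
polynomials of degree at most $4\T$. Assume $\delta>0$, and take $x_1,\dots,x_m$ and $c_1,\dots,c_m$
from (F3), so that $2\le m\le8\T+3$. It suffices to prove
\begin{equation}\label{eq:delta}
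\delta\le\frac{320}{d}+\frac{3200\,m^2}{d^2}.
\end{equation}
Since $\delta\le1$, we may assume $m\le d/5$.

\paragraph{A recurrence on multiplicities.}
Call $n\in\Z_{\ge0}^{m-1}$ \emph{admissible} if $\sum_jn_j\le d/2$. Let $\Lambda(n)$ contain $2n_j$
copies of $x_j$ for $j<m$, with the rest of its $d$ elements equal to $x_m$. Let
$s(n)=\sum_{\lambda\in\Lambda(n)}f(\lambda)$. Let $\widehat s$ be the algorithm's estimate on a Haar
rotation of $\Lambda(n)$, and define
\[
g(n)=\Exp\,e^{-\ii t(\widehat s-s(n))/2}.
\]
Then $|g(n)|\le1$, and correctness gives $\re g(n)\ge\frac23\cos\frac12-\frac13\ge\frac14$.

Let $e_1,\dots,e_{m-1}$ be the standard basis, and put $e_m=0$. Suppose that $n$ is admissible and
all $n_j\ge1$. Deleting $\{x_j,x_j\}$ from $\Lambda(n)\cup\{x_m,x_m\}$ leaves $\Lambda(n-e_j)$, and
$s(n-e_j)=s(n)+2f(x_m)-2f(x_j)$. Theorem~\ref{thm:deletion}, applied to
$e^{-\ii t\widehat s/2}$, gives $\sum_jc_j\,g(n-e_j)\,e^{-\ii ts(n-e_j)/2}=0$. With
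$a_j:=c_je^{\ii tf(x_j)}$, this reads
\begin{equation}\label{eq:recurrence}
\sum_{j=1}^ma_j\,g(n-e_j)=0,\qquad\text{where}\quad\sum_j|a_j|=1,\quad\sum_ja_j=\delta .
\end{equation}

\paragraph{Smoothing.}
Let $N=d/(20m)$ and $R=d/20$. Take $u_j,u_j',\alpha,\beta$ independent and uniform on $[0,1]$, and
define $\mathbf y\in\R^{m-1}$ by
\[
\mathbf y_j=1+N(u_j+u_j')+R\big(2|a_j|+\alpha\re a_j+\beta\im a_j\big).
\]
Then $\mathbf y_j\ge1$ and $\sum_j\mathbf y_j\le m+2mN+4R\le d/2$. So~\eqref{eq:recurrence} always
holds at $n=\lfloor\mathbf y\rfloor$. Extend $g$ by zero to inadmissible points, and let
$G(z)=\Exp\,g(\lfloor\mathbf y+z\rfloor)$ for $z\in\R^{m-1}$. We have
\[
\sum_{j=1}^ma_jG(-e_j)=0\qquad\text{and}\qquad\re G(0)\ge\tfrac14 .
\]

The function $G$ is the convolution of a function bounded by one with a product of triangular
densities. It is therefore continuously differentiable. The second derivative of each triangular
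density is a measure of total variation $4/N^2$, so
\[
|G(-e_j)-G(0)+\partial_jG(0)|\le2/N^2\qquad(j<m).
\]
Next let $a=(a_j)_{j<m}$. Integrating over $\alpha$ last, we can write
$G(z)=\int_0^1G_1(z+\alpha R\re a)\,\mathrm d\alpha$, where $G_1$ is continuously differentiable and
$|G_1|\le1$. Hence the derivative of $G$ along the vector $\re a$ has modulus at most $2/R$. The same
holds along $\im a$, so $|\sum_{j<m}a_j\partial_jG(0)|\le4/R$. Combining these estimates,
\[
\frac\delta4\le\Big|\sum_{j=1}^ma_jG(0)\Big|\le\frac4R+\frac2{N^2},
\]
which is~\eqref{eq:delta}. \qed

\section{Proof of Theorems~\ref{thm:eig} and~\ref{thm:sums}}\label{sec:conclude}

In both upper bounds we may assume that the degree $n$ below is at most $d$. Otherwise we read $M$
to high precision with $d$ queries, which is within the stated budget.

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, let
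$n=7\max\{1,\D_f(1/\epsilon,c/d)\}$. Taking seventh powers shows that
$\deg_{8c/d}(e^{\ii tf})\le n$ for all $|t|\le7/\epsilon$. By Observation~\ref{obs:control}, $108n$
queries prepare the state in (F4) for $s=\tr f(M)$ to within distance $C\sqrt{8c}$. For small $c$
this distance is at most $1/10$, so the estimate succeeds with probability at least
$4/5-1/10>2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}(a)]
We may assume $\epsilon\ge1/d$. Take $\calT$ from (F4) with $B=d$ and accuracy $1/5$. For each
$j\in[m]$, prepare $\ell=\lceil C\log d\rceil$ registers $t_{j,1},\dots,t_{j,\ell}$, each in uniform
superposition over $\calT$. Let $t_j=\sum_kt_{j,k}\le L:=10\pi\ell$, and let
$\phi_t=\sum_jt_jf_j$. For $\delta=c/d^3$, Lemma~\ref{lem:stair} gives
\[
\deg_\delta(e^{\ii\phi_t})\le n=O(w^{-1}\log d)=O(\epsilon^{-1}\log d\log\log d).
\]
Since $\tr\phi_t(M)=\sum_{j,k}t_{j,k}s_j$, Observation~\ref{obs:control} prepares the product state
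\[
\bigotimes_{j=1}^m\bigotimes_{k=1}^\ell\Big(|\calT|^{-1/2}\sum_{t\in\calT}e^{\ii ts_j}\ket t\Big)
\]
to within distance $1/(2d)$, with $108n$ queries in total. Measure every register, and take the
median of the $\ell$ estimates of each $s_j$. On the exact state, Hoeffding's inequality shows that
all $m$ medians are accurate to $1/5$, except with probability $me^{-c\ell}\le1/(2d)$. The error in
the state adds at most $1/(2d)$ to this probability. Lemma~\ref{lem:counts} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}(b)]
At least one query is needed, and the claimed bound is at most $cd$, so assume $1\le\T\le d$. Let
$\calS=\{0\}\cup\{3\epsilon\le|\lambda|\le1\}$, and let $f$ be the indicator of $\{0\}$. On
$\Sym(\calS)$ the algorithm determines $\tr f(M)$ exactly. Apply Proposition~\ref{prop:lower} with
accuracy $1/\pi$ and $t=\pi$. We get a polynomial $E$ of degree at most $4\T$ that is within
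$\delta:=C\T/d$ of $-1$ at zero, and within $\delta$ of $1$ on the rest of $\calS$.

Write the even part of $1-E$ as $q(\lambda^2)$. Then $\deg q\le2\T$, $|q(0)|\ge2-\delta$, and
$|q|\le\delta$ on $[9\epsilon^2,1]$. By (F1), $2-\delta\le\delta e^{18\epsilon\T}$. Hence
\[
\epsilon d\le C\epsilon\T e^{18\epsilon\T}\le e^{(C+18)\epsilon\T}-1,
\]
and the claim follows.
\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:table} and Proposition~\ref{prop:classical}}\label{app:further}

\subsection{Proof of Corollary~\ref{cor:table}}

For the first three rows we apply Theorem~\ref{thm:sums}. In the lower bounds we may assume
$\Q\le d^{0.9}$, so the approximation error is $\delta\le Cd^{-0.2}$. In the upper bounds
$\delta=c/d$, and the hypothesis gives $\kappa\le d^2$.

\paragraph{Determinant.}
Here $e^{\ii tf}=\lambda^{\ii t}$, which is analytic and bounded by $e^{\pi|t|/2}$ on $\re\lambda>0$.
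Rescale $[1/\kappa,1]$ to $[-1,1]$. The half-plane contains the Bernstein ellipse with
$w=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$. So (F2) gives degree
$O(\sqrt\kappa(|t|+\log d))$.

Conversely, let $E$ have degree $n$ and error $\delta$. First take $t=1/\epsilon$. Between
$2/\kappa$ and $2e^\epsilon/\kappa$, the function $\lambda^{\ii t}$ changes by $|e^\ii-1|>0.9$. On
this interval, Bernstein's inequality~\cite{BE} gives
\[
|E'(\lambda)|\le\frac{2n}{\sqrt{(\lambda-1/\kappa)(1-\lambda)}}\le Cn\sqrt\kappa .
\]
Hence $n\ge c\sqrt\kappa/\epsilon$. Next take $t=1$. The polynomial $E(2\lambda)-2^\ii E(\lambda)$ is
bounded by $2\delta$ on $[1/\kappa,1/2]$, and $|E|^2-1$ is bounded by $3\delta$ on $[1/\kappa,1]$.
By (F1), both $|1-2^\ii|\,|E(0)|$ and $\big||E(0)|^2-1\big|$ are at most
$3\delta e^{6n/\sqrt\kappa}$. They cannot both be small, so $n\ge c\sqrt\kappa\log d$.

\paragraph{Rank and inertia.}
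Let $f$ be the indicator of $\lambda>0$. The sum is an integer, so computing it is the same as
estimating it to within $1/\pi$. Since $e^{\ii tf}=1+(e^{\ii t}-1)f$, we have
$\D_f(\pi,\delta)=\deg_{\delta/2}(f)$.

On $\{0\}\cup[1/\kappa,1]$, this degree is $O(\sqrt\kappa\log(1/\delta))$, using a rescaled Chebyshev
polynomial. It is $\Omega(\sqrt\kappa\log(1/\delta))$ by (F1), applied to an approximation of $1-f$.

On $\{1/\kappa\le|\lambda|\le1\}$, the sign function has $\delta$-approximations of degree
$O(\kappa\log(1/\delta))$~\cite{GSLW}. Conversely, let $E$ be the odd part of a
$\delta$-approximation, and write $E^2-1=q(\lambda^2)$. Then $q(0)=-1$ and $|q|\le3\delta$ on
$[\kappa^{-2},1]$. So (F1) gives degree $\Omega(\kappa\log(1/\delta))$.

\paragraph{Finite spectra.}
Let $\calS=\{x_1<\dots<x_k\}$. Every function on $\calS$ agrees with a polynomial of degree at most
$k-1$. For $t\in\{0,\dots,d\}^k$, let $\phi_t(x_j)=2\pi t_j/(d+1)$. With $108(k-1)$ queries,
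Observation~\ref{obs:control} prepares, to any accuracy, the Fourier basis state of $\Z_{d+1}^k$ that
is labelled by the multiplicities.

For the lower bound, let $\Lambda$ have $d+2$ elements of $\calS$, with each $x_j$ occurring at least
twice. On $\Lambda\setminus\{x_j,x_j\}$, the algorithm identifies $j$ with probability at least $2/3$.
Apply Theorem~\ref{thm:deletion} to $(-1)^{\widehat\jmath}$, where $\widehat\jmath$ is its guess. The
resulting polynomial alternates in sign on $\calS$, so $4\T\ge k-1$. \qed

\subsection{Proof of Proposition~\ref{prop:classical}}

Let $\mathbf P$ be a uniformly random projector of rank
$r\in\{\lfloor d/2\rfloor,\lfloor d/2\rfloor+1\}$. We may assume that $d$ is large, that
$\T\le d/4$, and that the algorithm is deterministic. Let $\mathcal K_t$ be the span of the first $t$
queries and replies. Since $\mathbf P^2=\mathbf P$, this space is invariant and $\mathbf P$ is known
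on it. So we may take the next query $v$ to be a unit vector in $\mathcal K_t^\perp$.

Suppose inductively that $\dim\mathcal K_t=2t$ and that, given the history, $\mathbf P$ restricted
to $\mathcal K_t^\perp$ is a uniform projector of rank $r-t$. Then
\[
\mathbf Pv=Bv+\sqrt{B(1-B)}\,\boldsymbol\xi,\qquad
B\sim\mathrm{Beta}\Big(\frac{r-t}2,\frac{d-r-t}2\Big),
\]
where $\boldsymbol\xi$ is an independent uniform unit vector orthogonal to $\mathcal K_t$ and $v$.
The projector has rank one on the span of $v$ and $\boldsymbol\xi$. Its conditional law is invariant
under rotations that fix $\mathcal K_{t+1}$ pointwise, which continues the induction.

Only the law of $B$ depends on $r$. The two hypotheses give $\mathrm{Beta}(a,b)$ and
$\mathrm{Beta}(a+\frac12,b-\frac12)$ with $a,b\ge cd$. Their Kullback--Leibler divergence is a
second-order Taylor remainder of the logarithm of the beta function. It is $O(1/d)$, because the
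trigamma function is $O(1/a)$ at $a\ge1$. By the chain rule, the two transcripts have divergence
$O(\T/d)$. Pinsker's inequality gives $\T=\Omega(d)$. \qed

\section{Finite Precision and Circuit Size}\label{app:gates}

\subsection{Discretization}

Discrete Gaussian states and oscillators are well studied~\cite{KW,Somma}. We prove the estimate that
we need. Let $N\ge2$ be a power of two, let $\sigma=\sqrt{2\pi/N}$, and let
$\calG=\sigma\{-N/2,\dots,N/2-1\}^d$. For a word $U$, define $\widetilde U$ on $\ell^2(\calG)$ by
restricting each chirp to $\calG$ and replacing $\calF$ by the discrete Fourier transform
$\widetilde\calF$, with kernel $N^{-d/2}e^{-\ii\xi^\top x}$. Let $\widetilde\psi_0$ be the normalized
restriction of $\psi_0$ to $\calG$.

\begin{lem}\label{lem:grid}
Let $U=U_\ell\cdots U_1$ be a word, and let $\|M\|\le1$. Suppose that the symbol of each
$U_j\cdots U_1$ has norm at most $B$ on $[-1,1]$, where $B\ge2$. Then
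\[
\big|\langle\widetilde\psi_0,\widetilde U\widetilde\psi_0\rangle-\langle\psi_0,U\psi_0\rangle\big|
\le(\ell+1)\zeta,\qquad\text{where }\zeta=(BN)^{Cd}e^{-cN/B^2}.
\]
\end{lem}

\begin{proof}
The constants in $\zeta$ may change from line to line. By~\eqref{eq:gaussian}, where
$1/B\le|u|,|v|\le B$, every intermediate state $\psi$ and its Fourier transform are bounded by
$B^de^{-\|x\|^2/(2B^2)}$. Define
\[
(\Pi\psi)(x)=\sigma^{d/2}\sum_{k\in\Z^d}\psi(x+N\sigma k),\qquad x\in\calG .
\]
Poisson summation gives $\widetilde\calF\Pi=\Pi\calF$ exactly. Points of $\sigma\Z^d\setminus\calG$
satisfy $\|x\|^2\ge\pi N/2$, so the terms with $k\ne0$ contribute at most $\zeta$ in norm. Hence
$\Pi$ commutes with each chirp up to error $\zeta$ on these states, and
$\|\widetilde U\Pi\psi_0-\Pi U\psi_0\|\le\ell\zeta$.

Similarly, $\langle\Pi\psi_0,\Pi\psi\rangle$ is within $\zeta$ of
\[
\sigma^d\sum_{x\in\sigma\Z^d}\psi_0(x)\psi(x)
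=\langle\psi_0,\psi\rangle+\sum_{k\ne0}(\psi_0*\calF\psi)(N\sigma k),
\]
where the identity is Poisson summation again. The Gaussian bound on $\calF\psi$ makes the last sum
at most $\zeta$. Apply this with $\psi=U\psi_0$, and with $\psi=\psi_0$ to control the normalization.
\end{proof}

\subsection{Circuits of Nearly Linear Size}

Euclid's algorithm gives no useful bound on $B$. At the price of logarithmic factors, it can be
replaced by an explicit factorization with $B=O(1)$.

\begin{thm}
Let $d\ge16$ and $1/d\le\epsilon\le1/6$. The guarantee of Theorem~\ref{thm:eig}(a) can be met with
$\epsilon^{-1}\polylog d$ queries of word length $O(\log d)$, and $d\,\epsilon^{-1}\polylog d$ other
one- and two-qubit gates.
\end{thm}

If $M$ has $\mathrm{nnz}$ nonzero entries of $O(\log d)$ bits each, then a query is a reversible
circuit of size $(\mathrm{nnz}+d)\polylog d$. This gives the bound in the introduction.

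\begin{proof}
We keep the algorithm of Section~\ref{sec:conclude} and change only the word that produces the phase.
Recall that $\phi_t(\cos\theta)=(\Psi*K_w)(\theta)$, where $\Psi=\sum_jt_jI_j$ and
$|t_j|\le L=O(\log d)$. Let $w_k=2^kw$, and choose $k_*$ with $w_{k_*}\in[1,2)$. Write
$\Psi*K_w=\sum_{k=0}^{k_*}\Phi_k$, where
\[
\Phi_k=\Psi*(K_{w_k}-K_{w_{k+1}})\quad(k<k_*),\qquad\Phi_{k_*}=\Psi*K_{w_{k_*}} .
\]
We have $|\Psi|\le Lm$ and $|\Psi(\theta)-\Psi(\theta')|\le L(1+|\theta-\theta'|/h)$. Each difference
of kernels integrates to zero along horizontal lines in $|\im\theta|\le w_k$. With the bound on $K$
from the proof of Lemma~\ref{lem:stair}, this gives $|\Phi_k|\le CL2^k$ on that strip, for every
$k\le k_*$.

Split $-\Phi_k$ into $\lceil CL2^k\rceil$ equal parts $\alpha$, so that $|\alpha|\le1$ on the strip.
For each part, use the three-shear factorization of a rotation~\cite{Paeth},
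\[
\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}
=\Sigma_{-\tan(\alpha/2)}\;J\,\Sigma_{-\sin\alpha}\,J^3\;\Sigma_{-\tan(\alpha/2)} .
\]
Replace $\tan(\alpha/2)$ and $\sin\alpha$ by their Chebyshev interpolants in $\lambda=\cos\theta$. By
(F2), degree $O(w_k^{-1}\log d)$ gives error $d^{-C}$, for any chosen constant $C$.

The resulting word has $O(L/w)$ letters and weight
$O((k_*+1)Lw^{-1}\log d)=\epsilon^{-1}\polylog d$. On $[-1,1]$, its partial symbols have norm $O(1)$,
and its symbol $\Gamma$ is within $d^{-C}$ of the rotation by $-\phi_t$. Hence $E_\Gamma$ is within
$d^{-C}$ of $e^{-\ii\phi_t}$, and two copies of the word give the required phase as before. By
Lemma~\ref{lem:grid}, $N=\mathrm{poly}(d)$ suffices, so each coordinate takes $O(\log d)$ qubits.

It remains to count gates. The state $\widetilde\psi_0$ is a product of one-dimensional Gaussians,
each of which can be prepared to error $d^{-C}$ with $\polylog d$ gates~\cite{KW}. Each
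$\widetilde\calF$ takes $d\polylog d$ gates. We evaluate chirps by the three-term Chebyshev recurrence.
Since $\|M\|\le1$, a rounding error grows by a factor of at most $j+1$ over $j$ steps. So $O(\log d)$
bits suffice, and each step takes $d\polylog d$ gates besides its query.

Only the coefficients of the word depend on $t$. There are $O(\log d)$ distinct polynomials. Their
values at the interpolation nodes are tangents or sines of fixed linear forms in $t_1,\dots,t_m$. So
all coefficients can be computed at the start, and uncomputed at the end, with
$\epsilon^{-2}\polylog d\le d\,\epsilon^{-1}\polylog d$ gates. The phase estimation registers and the
final step of Lemma~\ref{lem:counts} fit within the same bound.
\end{proof}

\end{document}
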